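# A Cube-Root Law for the Coupling in Optimal Transport-Guided Diffusion Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional diffusion model OTCS of Gu, Yang, Sun and Xu is trained on an $L_2$-regularized transport plan computed from inexact potentials and finitely many samples. We determine how accurate this plan can be guaranteed to be, jointly in the regularization factor $\epsilon\le1$, over all costs with values in $[0,1]$ and all dimensions. If the potentials violate the marginal constraints by $\delta\le1$ in $L_1$, the $L_1$ error of the plan is at most a constant times $\min\{\delta/\epsilon,(\delta^2/\epsilon)^{1/3},1\}$. With $n$ samples from each marginal, the expected $L_1$ error of the empirical plan's density on the sample pairs is at most a constant times $\min\{(\epsilon^3n)^{-1/2},(\epsilon^2n)^{-1/3},1\}$. For $\epsilon$ below and $n$ above absolute constants, we construct examples attaining both bounds, with squared Euclidean cost in dimension $O(\log(1/\epsilon))$. No estimator of the density can save more than a factor of order $\log(1/\epsilon)$ in $n$. Thus the plan can need about $\epsilon^{-2}$ samples when its marginals need only about $\epsilon^{-1}$. We prove the corresponding results for every power regularizer with exponent in $(1,2]$.

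## 1 Introduction

Conditional score-based diffusion models are normally trained on pairs. For unpaired data, Gu et al. [1] obtain the pairs from optimal transport (OT). Their method, OTCS, first learns the potentials of an $L_2$-regularized OT problem, as in [3]. It then trains a diffusion model on pairs drawn according to the resulting compatibility function. Their Theorem 2 bounds the conditional Wasserstein error of the sampler by three terms. Two concern the diffusion model. The remaining one concerns the coupling, and it is linear in the $L_1$ norm of a gradient of the Lagrangian.

This paper asks how good a guarantee for the coupling can be. There are two questions: 1) how much does an $L_1$ gradient norm certify about the plan, and 2) how many unpaired samples does the plan need? OTCS uses pixel distances, cosine dissimilarities and a keypoint-based cost, in hundreds or thousands of dimensions, with $\epsilon$ as small as $10^{-7}$. A useful answer should therefore allow general costs, be free of the dimension, and be explicit in $\epsilon$. Recent error bounds for the potentials [4, 5, 6] assume convex supports and densities bounded above and below, and their constants are powers of $1/\epsilon$ whose exponents grow with the dimension.

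For the first question, we observe that the gradient used in [1] can vanish at an incorrect plan. We replace it by the gradient in the dual variables, whose norm $\delta$ is the violation of the marginal constraints. A linear bound then holds, with optimal constant of order $1/\epsilon$. For $\delta$ between $\epsilon^2$ and $\sqrt\epsilon$, the worst-case error is instead of order $(\delta^2/\epsilon)^{1/3}$. In the conditional Wasserstein distance of [1], the optimal bound is the square root of this modulus.

For the second question, we construct an instance in which the sampling errors of about $1/\epsilon$ clusters add up without cancellation. Their sum is then forced along a long path, changing the plan on every edge. This matches our upper bound for the empirical plan. A moment-matching argument extends the lower bound to every estimator, at the cost of a logarithm.

## 2 Background

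### 2.1 Regularized Optimal Transport

A *problem* consists of probability measures $p,q$ on compact sets $\mathcal X,\mathcal Y\subset\mathbb R^d$, a measurable cost $c:\mathcal X\times\mathcal Y\to[0,1]$, and $\epsilon\in(0,1]$. Other bounded costs are covered by shifting $c$ and rescaling $c$ and $\epsilon$ together. Fix $\alpha\in(1,2]$ and put $\beta=1/(\alpha-1)$. We consider

$$\min_{H\ge0}\int(cH+\epsilon H^\alpha)\,dp\,dq\quad\text{s.t.}\quad\int H(x,y)\,q(dy)=1,\quad\int H(x,y)\,p(dx)=1.\tag{1}$$

OTCS is the case $\alpha=2$. Bounded measurable potentials $u,v$ define the *compatibility function*

$$H_{u,v}(x,y)=\Big(\frac{u(x)+v(y)-c(x,y)}{\alpha\epsilon}\Big)_+^{\beta}.\tag{2}$$

We use the following duality result [4, Proposition 2.3]. Problem (1) has a unique minimizer. There exist potentials for which $H_{u,v}$ satisfies the constraints at every $x$ and $y$. Any $H_{u,v}$ that satisfies the constraints is the minimizer.

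We write $H$ for the minimizer and $\pi=H\,p\otimes q$ for the optimal plan.

### 2.2 The Coupling Used by OTCS

Learned potentials $\hat u,\hat v$ give $\hat H=H_{\hat u,\hat v}$ and $\hat\pi=\hat H\,p\otimes q$. The error of the plan is $\|\hat\pi-\pi\|_1=\int|\hat H-H|\,dp\,dq$.

The diffusion model is trained toward $\hat\pi(\cdot|x)$, the probability measure proportional to $\hat H(x,\cdot)\,q$. If that measure has zero mass, $\hat\pi(\cdot|x)$ may be any probability measure on $\mathcal Y$.

**Notation.** The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants that depend only on $\alpha$. We set

$$K=\epsilon^{-\beta},\qquad\Omega(K,\delta)=\min\Big\{K\delta,\ \big(K^{\alpha-1}\delta^{\alpha}\big)^{1/(\alpha+1)},\ 1\Big\}.\tag{3}$$

For $\alpha=2$, this gives $\Omega(K,\delta)=\min\{\delta/\epsilon,(\delta^2/\epsilon)^{1/3},1\}$. The function $\Omega$ is nonnegative, nondecreasing and concave in each argument. Multiplying an argument by a constant therefore changes it by at most a constant factor.

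We call a problem *spherical* if $\mathcal X$ and $\mathcal Y$ each consist of at most $K$ unit vectors, $d\lesssim\log(1/\epsilon)$, and $c(x,y)=\frac14|x-y|^2$. This cost is also half the cosine dissimilarity.

## 3 The Optimal Guarantee for Inexact Potentials

### 3.1 Motivation

For $\alpha=2$, the Lagrangian whose minimizer over $H\ge0$ is (2) is

$$\mathcal L=\int(cH+\epsilon H^2)\,dp\,dq+\int u\Big(1-\int H\,dq\Big)dp+\int v\Big(1-\int H\,dp\Big)dq.$$

The multipliers are printed with the opposite sign in [1]. The sign above is the one that yields the dual problem solved there.

The proof of Theorem 2 in [1] bounds $\|\hat\pi-\pi\|_1$ by a multiple of the primal gradient of $\mathcal L$, quoting [2, Theorem 4.3]. That gradient is $c+2\epsilon\hat H-\hat u-\hat v$, which vanishes wherever $\hat H>0$, whatever the potentials. For example, take $c=0$, $\hat u=0$ and $\hat v=2\epsilon g$, where $g>0$ is a bounded nonconstant density with respect to $q$. The primal gradient is identically zero, but $\hat H(x,y)=g(y)$ and $H=1$.

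The gradient in $(u,v)$ does detect incorrect plans. Its $L_1$ norm is the *residual*

$$\delta=\Big\|\int\hat H\,dq-1\Big\|_{L_1(p)}+\Big\|\int\hat H\,dp-1\Big\|_{L_1(q)}.\tag{4}$$

On a finite dataset it can be computed without knowing the optimal plan or its value.

### 3.2 The Sharp Bound

**Theorem 1.**

(i) *For every problem and all bounded measurable potentials with residual $\delta\le1$,*
$$\|\hat\pi-\pi\|_1\lesssim\Omega(K,\delta).$$

(ii) *There is $\epsilon_0=\epsilon_0(\alpha)>0$ such that the following holds for all $\epsilon\le\epsilon_0$ and $\delta\in(0,1]$. Some spherical problem has potentials with exact source marginal, residual at most $\delta$, and*
$$\|\hat\pi-\pi\|_1\gtrsim\Omega(K,\delta).$$

Appendices B.1 and B.2 contain the proof. Part (i) needs no smoothness of the potentials and no quantitative bound on their size. Appendix B.1 also extends it to the keypoint mask used in semi-supervised OTCS.

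For $\alpha=2$ and $\epsilon\to0$, the residual guarantees a vanishing error on all problems exactly when $\delta=o(\sqrt\epsilon)$. The linear bound alone would ask for $\delta=o(\epsilon)$.

### 3.3 Consequence for the Diffusion Sampler

**Corollary 1.** *Let $\eta$ be the diameter of $\mathcal Y$. Under the assumptions of Theorem 1(i), every conditional sampler $p^{\rm sde}$ satisfies*

$$\mathbb E_{x\sim p}W_2\big(p^{\rm sde}(\cdot|x),\pi(\cdot|x)\big)\le C_\alpha\,\eta\sqrt{\Omega(K,\delta)}+\mathbb E_{x\sim p}W_2\big(p^{\rm sde}(\cdot|x),\hat\pi(\cdot|x)\big).\tag{5}$$

*In the examples of Theorem 1(ii), the exact sampler $p^{\rm sde}(\cdot|x)=\hat\pi(\cdot|x)$ makes the left side $\gtrsim\sqrt{\Omega(K,\delta)}$.*

We prove this in Appendix B.2. The last term of (5) is the quantity that [1] bounds by its score-matching and prior terms. For $\alpha=2$, small $\epsilon$ and $\eta$ of order one, the optimal coupling term is therefore of order

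$$\min\{\epsilon^{-1/2}\delta^{1/2},\ \epsilon^{-1/6}\delta^{1/3},\ 1\}.$$

In particular, it cannot be made linear in the residual, even at fixed $\epsilon$.

## 4 The Number of Unpaired Samples

Let $X_1,\dots,X_n\sim p$ and $Y_1,\dots,Y_n\sim q$ be independent. Let $H_n$ solve (1) for their empirical measures. When trained on datasets, OTCS evaluates the compatibility function only on sample pairs, so we study

$$\mathcal E_n=\mathbb E\,\frac1{n^2}\sum_{i,j}\big|H_n(X_i,Y_j)-H(X_i,Y_j)\big|.$$

This quantity is also an out-of-sample risk. Define $\tilde H(x,y)$ by replacing $(X_n,Y_n)$ with $(x,y)$, solving the empirical problem, and reading off its value at $(x,y)$. By exchangeability, $\mathbb E\|\tilde H-H\|_{L_1(p\otimes q)}=\mathcal E_n$.

**Theorem 2.** *For every problem and every $n\ge1$,*
$$\mathcal E_n\lesssim\Omega\big(K,\sqrt{K/n}\big).$$
*There are $\epsilon_0>0$ and $n_0$, depending only on $\alpha$, such that for all $\epsilon\le\epsilon_0$ and $n\ge n_0$ some spherical problem has $\mathcal E_n\gtrsim\Omega(K,\sqrt{K/n})$.*

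**Theorem 3.** *There is $\epsilon_0=\epsilon_0(\alpha)>0$ such that the following holds for all $\epsilon\le\epsilon_0$ and $n\ge1$. There exist spherical $\mathcal X,\mathcal Y$ and a source $p$ for which*
$$\inf_{\tilde H}\ \sup_q\ \mathbb E\|\tilde H-H\|_{L_1(p\otimes q)}\gtrsim\Omega\Big(K,\sqrt{\frac K{n\log K}}\Big).$$
*The supremum is over probability measures on $\mathcal Y$. The infimum is over all estimators that know $p,\mathcal Y,c,\epsilon$ and observe $n$ independent samples from $q$.*

The proofs are in Appendices B.3 and B.4. For $\alpha=2$ and small $\epsilon$, Theorem 2 gives three regimes.

| Sample size | Order of the worst-case $\mathcal E_n$ |
|---|---|
| $n_0\le n\le\epsilon^{-2}$ | $1$ |
| $\epsilon^{-2}\le n\le\epsilon^{-5}$ | $(\epsilon^2n)^{-1/3}$ |
| $n\ge\epsilon^{-5}$ | $(\epsilon^3n)^{-1/2}$ |

The marginals in our examples have at most $1/\epsilon$ atoms, so they are learned in total variation once $n\gg1/\epsilon$. By Theorem 3, every estimator of the plan's density still has constant worst-case error up to $n\asymp\epsilon^{-2}/\log(1/\epsilon)$.

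**Comparison with related bounds.** González-Sanz, Nutz and Riveros Valdevenito [5] bound the $L_2$ error of the potentials by the dual gradient. González-Sanz and Nutz [6] deduce local Lipschitz stability of potentials and plans. Both works assume a Lipschitz cost and a source density bounded above and below on a convex set. Hölder stability in Wasserstein distance was shown earlier in [8], and central limit theorems at fixed $\epsilon$ in [7].

The closest statistical result is that of González-Sanz, Nutz and Stromme [4, Theorem 1.3]. Under such regularity for both marginals, they bound the in-sample mean squared error of the potentials by a constant times
$$\epsilon^{-(6d+4+d/(1+d(\alpha-1)))}/n.$$
Their dimension-free bounds concern the optimal value. For entropic regularization, Rigollet and Stromme [9] obtain dimension-free bounds for the density, with constants exponential in $1/\epsilon$. Our results concern the density in $L_1$, which is weaker than control of the potentials. In return, they need no geometric assumption and identify the joint dependence on $\epsilon$ and on $\delta$ or $n$.

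We borrow three tools. Cutting a flow along level sets of its potential comes from electrical routing [10, 11]. Evaluating the empirical dual gradient at the population potentials follows [9]. Moment-matching priors for the absolute value come from [12, 13], and were applied to $L_1$ distances in [14].

## 5 Conclusion

We found the worst-case order of the error of power-regularized transport plans with exponent in $(1,2]$, bounded cost and small $\epsilon$, in terms of both the residual and the sample size. For the $L_2$ regularizer of OTCS, both have an intermediate cube-root regime. The residual bound also gives the optimal coupling term in the conditional Wasserstein guarantee.

## Limitations

The lower bounds are worst-case statements, and their constants are not optimized. They do not predict the error on a particular image dataset. We do not analyze the score-matching error. For arbitrary estimators, Theorems 2 and 3 differ by a factor $\log K$ in the sample size, and we have not closed this gap.

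# Appendix

## A The Hard Instance

### A.1 Construction

Let $m$ be an even integer with $64\le m\le m_*:=800^{-\beta}K$, and let $0<t\le2^{-18}$. Set

$$k=\Big\lfloor\frac{\Omega(m,t)}{32t}\Big\rfloor,\qquad\lambda=\alpha\epsilon m^{\alpha-1},\qquad\gamma=22\lambda.$$

Then $\gamma\le1/18$. Since $\Omega(m,t)/t=\min\{m,(m^{\alpha-1}/t)^{1/(\alpha+1)},1/t\}\ge64$, we have

$$2\le k\le\frac m{32},\qquad\frac{\Omega(m,t)}{64}\le kt\le\frac1{32},\qquad k^{\alpha+1}t\le\frac{m^{\alpha-1}}{1024}.\tag{A-1}$$

The sources are $x_1,\dots,x_k,a_1,\dots,a_m$, and the targets are $y_1,\dots,y_k,b_1,\dots,b_m$. There are three kinds of edges.

- The *path edges* $e_j=z_jz_{j+1}$, $1\le j<2k$, join consecutive vertices of $(z_1,\dots,z_{2k})=(y_1,x_1,\dots,y_k,x_k)$.
- The *cluster edges* are the pairs $(a_l,b_l)$.
- The two *valves* of cluster $l$ are $(a_l,y_1)$ and $(x_k,b_l)$.

The valves will send every cluster's surplus to one end of the path and fill every deficit from the other end.

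**Lemma 1.** *The points can be chosen so that the problem is spherical and, after subtracting a constant, the cost is $0$ on path and cluster edges, $\gamma$ on valves, and at least $3\gamma$ elsewhere. Moreover, $|y_i-y_{i+1}|^2\ge\gamma$.*

*Proof.* Choose unit vectors $o_1,\dots,o_m$ in dimension $O(\log m)$ with $|\langle o_i,o_j\rangle|\le1/10$ for $i\ne j$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound. Define

$$\bar x_i=\Big(\frac{o_i+o_{i+1}}{1+\langle o_i,o_{i+1}\rangle},0,0,0\Big)\quad(i<k),\qquad\bar x_k=(o_k,0,0,\tfrac34),$$
$$\bar y_i=(o_i,0,\tfrac34\mathbf 1_{i=1},0),\qquad\bar a_l=(0,o_l,1,0),\qquad\bar b_l=(0,o_l,0,1).$$

Source–target inner products equal $1$ on path and cluster edges, equal $3/4$ on valves, and are at most $2/9$ elsewhere. All squared norms are at most $20/9$.

Multiply every vector by $\sqrt{8\gamma}$, which makes its norm at most one. Complete it to a unit vector, using one new coordinate for sources and another for targets. Then

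$$\tfrac14|x-y|^2=\big(\tfrac12-4\gamma\big)+4\gamma\big(1-\langle\bar x,\bar y\rangle\big),$$

and $|y_i-y_{i+1}|^2\ge8\gamma|o_i-o_{i+1}|^2\ge\gamma$. ∎

An additive constant in the cost is absorbed by the potentials, so we omit it below.

Put $w=1/(4k-2)$. The *reference marginals* $p_0,q_0$ give mass $1/(2m)$ to each $a_l$ and each $b_l$. They give $z_j$ the mass $M_j^0$, equal to $w$ at the two ends of the path and $2w$ elsewhere. Let $G_j^0=w/(M_j^0M_{j+1}^0)$. This equals $2k-1$ on the two end edges and $(2k-1)/2$ on the others.

### A.2 Potentials and Optimal Plans

**Lemma 2.** *Let $G\ge0$ vanish outside the three kinds of edges, and on at least one valve of each cluster. Suppose that $G\le4m$ on cluster edges and valves, and that $|G(e_j)/G_j^0-1|\le200kt$ for all $j$. Then $G=H_{u,v}$ for some potentials $u,v$.*

*Proof.* Call a pair *tight* if $u+v=c+\alpha\epsilon G^{\alpha-1}$ there. It suffices that every pair is either tight or has $G=0$ and $u+v\le c$.

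Set $v(y_1)=0$ and make the path edges tight in order. Up to sign, each resulting potential is $\alpha\epsilon$ times an alternating partial sum of the numbers $G(e_j)^{\alpha-1}$. For $G^0$, the interior terms cancel in pairs, so these sums are at most $2m^{\alpha-1}$ in absolute value. The inequality $|s^{\alpha-1}-1|\le|s-1|$ for $s\ge0$ and (A-1) give

$$\sum_j\big|G(e_j)^{\alpha-1}-(G_j^0)^{\alpha-1}\big|\le2k\,(2k)^{\alpha-1}\,200kt\le m^{\alpha-1}.$$

Hence all path potentials have absolute value at most $3\lambda$.

On cluster edges and valves, $\alpha\epsilon G^{\alpha-1}\le4\lambda$. If $G(x_k,b_l)=0$, make $(a_l,y_1)$ and then $(a_l,b_l)$ tight. Both coordinates of $(u(a_l),v(b_l))$ are then within $11\lambda=\gamma/2$ of $(\gamma,-\gamma)$. Otherwise $G(a_l,y_1)=0$, and we make $(x_k,b_l)$ and then $(a_l,b_l)$ tight. The same estimate holds with $(-\gamma,\gamma)$.

On the remaining valve, $u+v\le3\lambda-\gamma/2<\gamma$. Every potential is at most $3\gamma/2$, so $u+v\le3\gamma\le c$ on all non-edges. ∎

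Now let $P,Q$ be other marginals on the same points, and let $M_j$ be the mass they give to $z_j$. Define

$$\Delta_l=P(a_l)-Q(b_l),\qquad F=\sum_l(\Delta_l)_+,$$
$$S_j=\sum_{i\le j}(-1)^i(M_i-M_i^0),\qquad S=\max_{j\le2k}|S_j|.$$

**Lemma 3.** *Suppose that $F+S\le2t$ and that $P(a_l),Q(b_l)\ge1/(4m)$ for all $l$. Then the optimal plan for $(P,Q)$ gives $e_j$ the mass*

$$f_j=w+(-1)^j(F+S_j).\tag{A-2}$$

*Moreover, $|G_j^0M_jM_{j+1}-w|\le5S$.*

*Proof.* Define a plan by placing

- mass $f_j$ on $e_j$;
- mass $\min\{P(a_l),Q(b_l)\}$ on $(a_l,b_l)$;
- mass $(\Delta_l)_+$ on $(a_l,y_1)$ and $(-\Delta_l)_+$ on $(x_k,b_l)$.

Put $\rho=2t/w\le8kt\le1/4$. Then $|f_j/w-1|\le\rho$, so all masses are nonnegative.

The constraints hold at every $a_l$ and $b_l$. They hold at $z_1,\dots,z_{2k-1}$ because $F+f_1=M_1$ and $f_{j-1}+f_j=M_j$. The constraint at $z_{2k}$ follows because $P$ and $Q$ have equal total mass. Thus the plan is a coupling.

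Let $G$ be its density with respect to $P\otimes Q$. The density of any coupling is at most $\min\{1/P(x),1/Q(y)\}$. Hence $G\le4m$ on cluster edges and valves.

Next, $|M_j/M_j^0-1|\le2S/w\le1/2$. So $M_jM_{j+1}/(M_j^0M_{j+1}^0)$ is at least $1/4$ and lies within $5S/w\le5\rho$ of one. This proves the last claim of the lemma. It also gives

$$|G(e_j)/G_j^0-1|\le4(\rho+5\rho)\le192kt.$$

By Lemma 2, $G$ has the form (2). It satisfies the constraints, so it is optimal. ∎

In particular, the optimal density for $(p_0,q_0)$ equals $G_j^0$ on $e_j$, equals $2m$ on cluster edges, and vanishes elsewhere.

## B Proofs

### B.1 Proof of Theorem 1(i)

Take optimal potentials $u,v$ satisfying the constraints everywhere, and put $h=(u+v-c)/(\alpha\epsilon)$.

If $v(y)>v(y')+1$, then $h(\cdot,y)>h(\cdot,y')$ everywhere. This is impossible, since both columns of $H$ integrate to one. So $v$ has oscillation at most one, and $h(x,\cdot)$ has oscillation at most $2/\epsilon$. As $\int h(x,\cdot)_+^\beta\,dq=1$, it follows that

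$$|h|\le R:=3/\epsilon,\qquad H\le R^\beta\lesssim K.\tag{B-1}$$

Define $\phi=(\hat u-u)/(\alpha\epsilon)$ and $\psi=(v-\hat v)/(\alpha\epsilon)$, so that

$$J:=\hat H-H=\big(h+\phi(x)-\psi(y)\big)_+^\beta-h_+^\beta.$$

Let $r_1=\int J\,dq$ and $r_2=\int J\,dp$. Then $\delta=\|r_1\|_1+\|r_2\|_1$, and

$$\int|J|\,dq\le2+|r_1|,\qquad\int|J|\,dp\le2+|r_2|.\tag{B-2}$$

In particular, $\|J\|_1\le2+\delta$. This gives the third bound in (3).

The *flow* of a set of pairs is the integral of $|J|$ over it. A level $s\in\mathbb R$ *cuts* $(x,y)$ if it lies in the closed interval between $\phi(x)$ and $\psi(y)$.

**Lemma 4.** *The pairs cut by any one level have flow at most $\delta$.*

*Proof.* Let $D=\operatorname{sgn}(\phi(x)-s)-\operatorname{sgn}(\psi(y)-s)$. By monotonicity, $JD\ge0$ everywhere. On a cut pair, either $|D|\ge1$, or $\phi(x)=\psi(y)$ and $J=0$. The flow is therefore at most

$$\int JD\,dp\,dq=\int r_1\operatorname{sgn}(\phi-s)\,dp-\int r_2\operatorname{sgn}(\psi-s)\,dq\le\delta.\qquad∎$$

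**The linear bound.** Let $N=\lceil2R^\beta\rceil$. Let $T_0$ consist of a $j/N$-quantile of $\phi$ under $p$ and one of $\psi$ under $q$, for each $1\le j<N$. Every component of $\mathbb R\setminus T_0$ has mass at most $1/N$ under both laws. Add the midpoints of the bounded components to obtain a set $T$ of at most $4N$ levels. The pairs cut by $T$ have flow at most $4N\delta$.

The function $\varrho=\operatorname{dist}(\cdot,T_0)$ is affine with slope $\pm1$ on each component of $\mathbb R\setminus T$. An uncut pair therefore satisfies

$$|\phi(x)-\psi(y)|\le\max\{\varrho(\phi(x)),\varrho(\psi(y))\}.$$

Charge the pair to row $x$ if the first entry attains the maximum, and to column $y$ otherwise.

Fix a row with $\rho:=\varrho(\phi(x))>0$; other rows receive no charge. Let $I$ be the component of $\mathbb R\setminus T_0$ containing $\phi(x)$, and put

$$A(x)=\int_{\{\psi\notin I\}}|J(x,y)|\,q(dy).$$

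The pairs in this integral are cut by $T_0$, so $\int A\,dp\le2N\delta$. They also satisfy $|\phi-\psi|\ge\rho$. Where $h>0$, the inequality $\beta\ge1$ gives

$$|J|=H\,\Big|\Big(1+\frac{\phi-\psi}h\Big)_+^\beta-1\Big|\ge H\min\{\rho/R,1\}.$$

The final inequality $|J|\ge H\min\{\rho/R,1\}$ is trivial where $h\le0$. Since $\int_{\{\psi\in I\}}H\,dq\le R^\beta/N\le1/2$, we obtain

$$A(x)\ge\tfrac12\min\{\rho/R,1\}.$$

Pairs charged to $x$ have $\psi(y)\in I$ and $|\phi-\psi|\le\rho$. If $\rho\le R$, the mean value theorem bounds the integral of $|J(x,\cdot)|$ over them by

$$\beta(2R)^{\beta-1}\rho/N\le\beta2^{\beta-1}A(x).$$

If $\rho>R$, then (B-2) bounds it by $4A(x)+|r_1(x)|$. Integrating over $x$ and treating columns symmetrically gives $\|J\|_1\lesssim N\delta\lesssim K\delta$.

**The Hölder bound.** By the two bounds already proved, we may assume $0<\delta\le1/4$. Let $s_0$ be a median of $\psi$. We first reduce to a window of length $7R$ around $s_0$. Note that $\phi-\psi\ge3R$ implies $J\ge(2R)^\beta-R^\beta\ge3$.

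Call a row *high* if $\phi(x)\ge s_0+3R$. In such a row, the integral of $|J|$ over $\{\psi\le s_0\}$ is at least $3/2$, and these pairs are cut by $s_0$. By (B-2) and Lemma 4, the high rows have total flow at most $\frac43\delta+\|r_1\|_1$.

Let $B=\{\phi>s_0-R\}$. On $B^c\times\{\psi\ge s_0\}$ we have $\hat H=0$, so the flow of this set equals its $\pi$-mass. That mass is at least $1/2-p(B)$, and the set is cut by $s_0$. Hence $p(B)\ge1/2-\delta\ge1/4$.

Call a column *low* if $\psi(y)\le s_0-4R$. In such a column, the integral of $|J|$ over $B$ is at least $3/4$, and these pairs are cut by $s_0-R$. The low columns thus have total flow at most $\frac83\delta+\|r_2\|_1$. High rows and low columns together contribute at most $5\delta$.

For a new integer $N\ge1$, take $N+1$ equally spaced levels from $s_0-4R$ to $s_0+3R$. Add a $j/N$-quantile of $\psi$ for each $1\le j<N$. The pairs cut by these levels have flow at most $2N\delta$.

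Let $E$ be the set of uncut pairs lying in neither a high row nor a low column. For such a pair, $\phi(x)$ and $\psi(y)$ lie between the same two consecutive levels inside the window. Therefore

$$|\phi-\psi|\le7R/N\ \text{ on }E,\qquad(p\otimes q)(E)\le1/N.$$

The mean value theorem gives $|J|\le\beta|\phi-\psi|(H+\hat H)^{2-\alpha}$, where the last factor is read as one if $\alpha=2$. Since $\int(H+\hat H)\le3$, Hölder's inequality yields

$$\int_E|J|\le\beta\cdot\frac{7R}N\cdot3N^{-(\alpha-1)}.$$

Altogether,

$$\|J\|_1\le(2N+5)\delta+21\beta RN^{-\alpha}.$$

Choosing $N=\lceil(\epsilon\delta)^{-1/(\alpha+1)}\rceil$ gives $\|J\|_1\lesssim(\delta^\alpha/\epsilon)^{1/(\alpha+1)}$, the middle term of (3). This proves Theorem 1(i). ∎

Together with $\|J\|_1\le2+\delta$, the theorem gives, for every $\delta\ge0$,

$$\|\hat\pi-\pi\|_1\lesssim\Omega(K,\delta)+\delta.\tag{B-3}$$

For $\delta\le1$ the last term is redundant, because $\Omega(K,\delta)\ge\delta$.

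**Keypoint masks.** In the semi-supervised problem of [1], each keypoint may be coupled only to its partner, which has the same mass. The error on a keypoint pair equals the contribution of its row to the residual.

Let $\mu$ be the mass outside the keypoints, and suppose $\mu>0$. After the remaining marginals are normalized, $\mu H$ and $\mu\hat H$ have the form (2) with cost $\mu^{\alpha-1}c\in[0,1]$. The normalization divides the error and the residual of this part by $\mu$. Concavity gives $\mu\,\Omega(K,\delta/\mu)\le\Omega(K,\delta)$. Hence (B-3) also holds with the mask.

### B.2 Proofs of Theorem 1(ii) and Corollary 1

Use Appendix A with marginals $(p_0,q_0)$, with $t=2^{-18}\delta$, and with $m$ the largest even integer not exceeding $m_*$. For small $\epsilon$, we have $m\ge64$, $m\asymp K$ and $\gamma\asymp1$.

Change the optimal plan by giving $e_j$ the mass $w+(-1)^jt$ for $1\le j\le2k-2$. Leave all other masses unchanged. The relative change on each edge is $t/w\le4kt\le1/8$. By Lemma 2, the resulting measure $\hat\pi$ comes from potentials.

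All source masses are unchanged. Among the targets, $y_1$ loses mass $t$ and $y_k$ gains mass $t$. The residual is therefore $2t\le\delta$, while (A-1) gives

$$\|\hat\pi-\pi\|_1=(2k-2)t\ge kt\gtrsim\Omega(K,\delta).$$

This proves Theorem 1(ii).

In this example, the conditional law at each $x_i$ with $i<k$ moves mass $t/(2w)\ge kt$ from $y_i$ to $y_{i+1}$. Its squared $W_2$ error is at least $\gamma kt$. These sources have total mass $(2k-2)w\ge1/3$. This proves the lower bound in Corollary 1.

For the upper bound, consider any problem. Normalizing a row gives

$$\|\hat\pi(\cdot|x)-\pi(\cdot|x)\|_1\le\int|J|\,dq+|r_1(x)|\le2\int|J|\,dq.$$

This also holds when the row has zero mass. Leaving the common mass in place shows that $W_2^2(\mu,\nu)\le\frac12\eta^2\|\mu-\nu\|_1$ for probability measures on $\mathcal Y$. By Jensen's inequality,

$$\mathbb E_{x\sim p}W_2\big(\hat\pi(\cdot|x),\pi(\cdot|x)\big)\le\eta\,\|J\|_1^{1/2}.$$

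Theorem 1(i) and the triangle inequality give (5). ∎

### B.3 Proof of Theorem 2

**Upper bound.** Regard the population potentials as inexact potentials for the empirical problem, and let $\delta_n$ be their residual. Given $X_i$, the variables $H(X_i,Y_j)$ are independent, have mean one, and have variance at most $R^\beta$ by (B-1). The same holds for columns. Thus

$$\mathbb E\delta_n\le2\sqrt{R^\beta/n}\lesssim\sqrt{K/n}.$$

By (B-3) and concavity, $\mathcal E_n\lesssim\Omega(K,\sqrt{K/n})+\sqrt{K/n}$. If $n\ge K$, the first term dominates. If $n<K$, the first term equals one, and $\mathcal E_n\le2$ always holds.

**Lower bound.** Let $\kappa=\alpha/(3\alpha-2)\in[1/2,1)$. Take $m$ to be the largest even integer not exceeding $\min\{m_*,n^\kappa\}$, and put $t=\sqrt{m/n}$. By choosing $\epsilon_0$ and $n_0$, we can make $m$ larger and $t$ smaller than any prescribed constants.

If $m_*\le n^\kappa$, then $m\asymp K$. Otherwise $m\asymp n^\kappa$, which gives $m^{\alpha-1}t^\alpha\asymp1$ and $mt\gtrsim1$. In both cases,

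$$\Omega(m,t)\gtrsim\Omega\big(K,\sqrt{K/n}\big).\tag{B-4}$$

Sample from $(p_0,q_0)$, and let $P,Q$ be the empirical measures. We check the hypotheses of Lemma 3.

Each $\Delta_l$ is an average of $n$ independent symmetric variables with values in $\{0,\pm1\}$ and variance in $[1/(2m),1/m]$. Since $n\ge m$,

$$\frac1{2mn}\le\mathbb E\Delta_l^2\le\frac1{mn},\qquad\mathbb E\Delta_l^4\le\frac4{(mn)^2}.$$

Hölder's inequality gives $\mathbb E|\Delta_l|\ge(\mathbb E\Delta_l^2)^{3/2}(\mathbb E\Delta_l^4)^{-1/2}\ge1/(6\sqrt{mn})$. By symmetry, $t/12\le\mathbb EF\le t/2$. Changing one observation changes $F$ by at most $1/n$. The Efron–Stein inequality therefore gives $\operatorname{Var}F\le1/n=t^2/m$.

Each $S_j$ is a difference of two deviations of empirical distribution functions. By [15], the maximal deviation of one such function exceeds $s$ with probability at most $2e^{-2ns^2}$. Hence $S\le4/\sqrt n=4t/\sqrt m$ with probability at least $1-4e^{-8}$.

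By Chernoff's bound, the probability that some $P(a_l)$ or $Q(b_l)$ is below $1/(4m)$ is at most $2me^{-n/(16m)}$. This tends to zero as $n\to\infty$, since $m\le n^\kappa$.

For suitable $\epsilon_0$ and $n_0$, the following therefore hold together with probability at least $1/2$:

$$t/24\le F\le t,\qquad S\le t/288,\qquad P(a_l),Q(b_l)\ge1/(4m)\ \text{ for all }l.$$

On this event, Lemma 3 gives

$$\|H_n-H\|_{L_1(P\otimes Q)}\ge\sum_j\big|f_j-G_j^0M_jM_{j+1}\big|\ge(2k-1)(F-6S)\ge\frac{kt}{48}.$$

The claim follows from (A-1) and (B-4). ∎

### B.4 Proof of Theorem 3

We need moment-matching priors as in [12, 13], with an additional bound on the second moment. The Jackson kernel supplies them.

**Lemma 5.** *For every integer $N\ge1$ there are symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ whose moments agree up to order $2N$, such that*

$$\int\zeta^2\,d\nu_i\le N^{-2},\qquad\int|\zeta|\,d\nu_1-\int|\zeta|\,d\nu_0\ge\frac1{80N}.$$

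*Proof.* Let $V(\theta)=\sum_{|j|<N}(N-|j|)e^{\mathrm ij\theta}$ and $Z=\sum_{|j|<N}(N-|j|)^2\in[N^3/2,N^3]$. Then $W=V^2/Z$ is a nonnegative trigonometric polynomial of degree $2N-2$ and mean one. Its Fourier coefficients are nonnegative and sum to $N^4/Z\ge N$.

For $i\in\{0,1\}$, draw $\theta$ from the grid $\{(2r+i)\pi/(3N):0\le r<3N\}$ with weights $W(\theta)/(3N)$. Let $\nu_i$ be the law of $\pm\sin(\theta/2)$, with an independent fair sign.

The uniform average of $e^{\mathrm ij\theta}$ over grid $i$ is $(-1)^{is}$ if $j=3Ns$ for an integer $s$, and zero otherwise. Both grids therefore integrate $W(\theta)\sin^{2j}(\theta/2)$ exactly for $0\le j\le N$. So the weights sum to one and the moments agree. By Parseval's identity for $(1-e^{\mathrm i\theta})V$, the second moment is $2N/(4Z)\le N^{-2}$.

The Fourier coefficients of $|\sin(\theta/2)|$ are $-2/(\pi(4j^2-1))$. Let $g_j$ be the Fourier coefficients of $W(\theta)|\sin(\theta/2)|$, which are absolutely summable. By convolution, $g_{3Ns}<0$ for all $s\ne0$, and

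$$-g_{3N}\ge N\cdot\frac2{4\pi(5N)^2}=\frac1{50\pi N}.$$

The difference of the absolute moments is $-2\sum_{s\text{ odd}}g_{3Ns}\ge1/(25\pi N)\ge1/(80N)$. ∎

**Parameters.** With $\kappa$ as in Appendix B.3, put $n_1=\lceil K^{1/\kappa}/\log K\rceil$. At $n=n_1$, the claimed lower bound is of order one. For $n<n_1$ we can use the instance built for $n_1$, since an estimator may discard samples. So assume $n\ge n_1$.

Let $m$ be the largest even integer not exceeding $m_*$, and set

$$N=\lceil2\log_2m\rceil,\qquad\tau=\sqrt{\frac{mN}{4n}},\qquad t=\frac\tau N\asymp\sqrt{\frac K{n\log K}}.$$

Since $\kappa<1$, we have $t\le\tau\le2^{-18}$ for small $\epsilon$. Use the instance of Appendix A with $p=p_0$. Let $q$ agree with $q_0$ on the path, and put

$$q(b_{2l-1})=\frac{1+\tau\zeta_l}{2m},\qquad q(b_{2l})=\frac{1-\tau\zeta_l}{2m},\qquad1\le l\le m/2.$$

Under prior $i\in\{0,1\}$, the $\zeta_l$ are independent with law $\nu_i$.

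**The priors give nearly the same observations.** Merge $b_{2l-1}$ and $b_{2l}$ into group $l$. The merged observations have a law that does not depend on $\zeta$, so we condition on them. Let $n_l\sim\operatorname{Bin}(n,1/m)$ be the number of observations in group $l$.

What remains is a sign vector $\sigma\in\{\pm1\}^{n_l}$ for each group, and these vectors are independent. Under prior $i$, the density of $\sigma$ with respect to the uniform law is

$$\int\prod_j(1+\tau\zeta\sigma_j)\,d\nu_i=\sum_{A\subseteq\{1,\dots,n_l\}}\tau^{|A|}\Big(\int\zeta^{|A|}\,d\nu_i\Big)\prod_{j\in A}\sigma_j.$$

By orthogonality and Lemma 5, the total variation distance between the two laws of $\sigma$ is at most $\big(\sum_{j>2N}\binom{n_l}j\tau^{2j}\big)^{1/2}$.

Now use $\mathbb E\binom{n_l}j\le(n/m)^j/j!$, Jensen's inequality, and $j!\ge(j/e)^j$. The total variation distance between the two laws of the whole sample is at most

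$$\frac m2\Big(\sum_{j>2N}\frac{(N/4)^j}{j!}\Big)^{1/2}\le\frac m2\,2^{-N}\le\frac1{2m}.\tag{B-5}$$

**The priors give different plans.** Here $S=0$ and $F=\frac\tau{2m}\sum_l|\zeta_l|$. Let $\mu_i$ be the mean of $F$ under prior $i$. Lemma 5 gives

$$\mu_i\le t/4,\qquad\mu_1-\mu_0\ge t/320,\qquad\operatorname{Var}_iF\le t^2/m.$$

For small $\epsilon$, the event $|F-\mu_i|\le t/1280$ has probability at least $0.9$ under prior $i$. On this event Lemma 3 applies, and the optimal mass of $e_j$ is $w+(-1)^jF$.

Given any estimator $\tilde H$, define

$$\tilde F=\frac1{2k-1}\sum_j(-1)^j\big(\tilde H(e_j)M_j^0M_{j+1}^0-w\big).$$

On the same event, the triangle inequality gives $\|\tilde H-H\|_{L_1(p\otimes q)}\ge(2k-1)|\tilde F-F|$.

Consider the test that selects the $\mu_i$ nearest to $\tilde F$. By (B-5), it errs with probability at least $0.4$ under one of the priors. When it errs, $|\tilde F-\mu_i|\ge t/640$. Under that prior, with probability at least $0.3$, Lemma 3 applies and $|\tilde F-F|\ge t/1280$.

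The average risk under that prior, and hence the supremum over $q$, is therefore at least

$$\frac{0.3\,(2k-1)\,t}{1280}\gtrsim\Omega(m,t)\asymp\Omega\Big(K,\sqrt{\frac K{n\log K}}\Big).\qquad∎$$
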